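# SHARP STRONG MIXING AND BANDWIDTH CONDITIONS IN THE CENTRAL LIMIT THEOREM FOR THE INTEGRATED SQUARE ERROR OF KERNEL ESTIMATORS OF A BOUNDED DENSITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,\dots,X_n$ be observations from a strictly stationary $R^p$-valued sequence $\{X_j\}$ whose marginal law has a bounded density $f$. We measure dependence by the strong mixing coefficient

$$\alpha(j)=\sup\{|P(A\cap B)-P(A)P(B)| : A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge j)\}.\tag{1.1}$$

The absolute regularity coefficient $\beta(j)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$ and the product of their laws, so that $\alpha(j)\le\beta(j)$. For a kernel estimator $f_n$ with bandwidth $h$, we study the integrated square error and its centered version,

$$I_n=\int\{f_n(x)-f(x)\}^2dx,\qquad J_n=\int\{f_n(x)-Ef_n(x)\}^2dx.\tag{1.2}$$

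For independent observations, central limit theorems (C.L.T.) for these statistics go back to Bickel and Rosenblatt (1973). Hall (1984) needed only $h\to0$ and $nh^p\to\infty$ when $f$ is smooth. Building on his estimates, Takahata and Yoshihara (1987) treated the case $\beta(j)=O(e^{-\gamma j})$, $nh^p(\log n)^{-3}\to\infty$, $h^p(\log n)^2\to0$.

Other results for mixing data, on these statistics or on the underlying degenerate $U$-statistics, are due to Doukhan, León and Portal (1986), Harel and Puri (1996), Tenreiro (1997), Fan and Li (1999), Neumann and Paparoditis (2000), Gao and Hong (2008) and Kim, Luo and Kim (2011). They give sufficient conditions, typically a fast mixing rate together with bounds on joint densities or mixed moments. We know of no earlier result that identifies the mixing rate required by a given bandwidth. Kim, Sin and Kim (2014, Theorem 3.1) state the C.L.T. under strong mixing without any rate, but Theorem 3 below shows that a rate is indispensable.

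In this paper, assuming $h\to0$ and $nh^p\to\infty$, we prove the C.L.T. for $J_n$ at the usual scale $nh^{p/2}$ under

$$\sum_{j\ge1}j\alpha(j)<\infty,\qquad \frac1{nh^p}\sum_{j\ge1}\min(j^2,nh^{p/2})\,\alpha(j)\to0.\tag{1.3}$$

Neither absolute regularity nor joint densities are needed. For twice smooth $f$ and a second order kernel we obtain the C.L.T. for $I_n$ in all three bandwidth regimes. We also prove a converse for $J_n$, and for $I_n$ when $nh^{p+4}$ is bounded: at this scale, no bound on $\alpha(j)$ or $\beta(j)$ that violates (1.3) is sufficient.

Strong mixing does not provide the total variation decoupling of Yoshihara (1976). Instead we work in a Hilbert space, as Doukhan, León and Portal did, and use the dimension-free covariance inequality of Dehling and Philipp (1982). Products of nearby observations are controlled by a truncation that proceeds by induction over dyadic scales. For distant observations we use a martingale splitting in the manner of Gordin (1969), after which only four moments have to be decoupled.

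## 2. The main results.

Throughout, $f$ is bounded, $K$ is a bounded integrable function on $R^p$ with $\int K=1$, and $h=h(n)$ satisfies $h\to0$ and $nh^p\to\infty$. The kernel may change sign. Put

$$f_n(x)=\frac1{nh^p}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad R(z)=\int K(u)K(u+z)\,du,\tag{2.1}$$

$$s_n^2=n^2h^p\iint\{\operatorname{Cov}(f_n(x),f_n(y))\}^2dx\,dy,\qquad\sigma_2^2=\int f^2\int R^2.\tag{2.2}$$

For independent data $s_n$ tends to $\sigma_2$, which is Hall's constant. We use two conditions, the second only for $I_n$.

**Condition A.** A(i). $\sum_{j\ge1}j\alpha(j)<\infty$.

A(ii). $(nh^p)^{-1}\sum_{j\ge1}\min(j^2,nh^{p/2})\,\alpha(j)\to0$.

**Condition B.** B(i). $\int|z|^2|K(z)|dz<\infty$, $\int z_iK(z)dz=0$ and $\int z_iz_jK(z)dz=2\tau\delta_{ij}$ for a constant $\tau$.

B(ii). $f$ has bounded continuous second partial derivatives.

Under A(i) and B(ii), with $\Delta$ the Laplacian, the following series converges absolutely:

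$$\sigma_1^2=\sum_{j=-\infty}^{\infty}\operatorname{Cov}(\Delta f(X_0),\Delta f(X_j)).\tag{2.3}$$

**Theorem 1.** *Under Condition A,*

$$0<\sigma_2\le\liminf s_n\le\limsup s_n<\infty,\tag{2.4}$$

$$\frac{nh^{p/2}(J_n-EJ_n)}{2^{1/2}s_n}\xrightarrow{D}N(0,1).\tag{2.5}$$

*If moreover, for each $j\ge1$, the conditional law of $X_j$ given $X_0$ has almost surely no atoms, then $s_n\to\sigma_2$. This is so whenever each pair $(X_0,X_j)$ has a density.*

**Theorem 2.** *Let Conditions A and B hold. If $nh^{p+4}$ is bounded, then*

$$\frac{nh^{p/2}(I_n-EI_n)}{(2s_n^2+4\tau^2\sigma_1^2\,nh^{p+4})^{1/2}}\xrightarrow{D}N(0,1).\tag{2.6}$$

*If $nh^{p+4}\to\infty$, then*

$$n^{1/2}h^{-2}(I_n-EI_n)\xrightarrow{D}N(0,4\tau^2\sigma_1^2).\tag{2.7}$$

**Theorem 3.** *Fix $f$, $K$ and $h$, and let $1\ge a(1)\ge a(2)\ge\cdots$ tend to zero. In each case below there is a strictly stationary sequence with marginal density $f$ and with $\beta(j)\le a(j)$ for all $j\ge1$ that has the stated property.*

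(a) *If $\sum ja(j)=\infty$: neither $nh^{p/2}(J_n-c_n)$ nor $nh^{p/2}(I_n-c_n)$ is tight, whatever the constants $c_n$.*

(b) *If $\sum ja(j)<\infty$ but A(ii) fails with $a$ in place of $\alpha$: (2.5) is false. If Condition B holds and $nh^{p+4}$ is bounded, (2.6) is false too.*

(c) *If $a(j)=j^{-b}$ with $2<b<3$, and $n^{2(b-1)/(b+1)}h^p\to0$: $n^{2b/(b+1)}h^p(J_n-EJ_n)$ converges in distribution to a nondegenerate stable law of index $(b+1)/2$.*

Thus, for given $f$, $K$ and $h$, (2.4) and (2.5) hold for all sequences with $\alpha(j)\le a(j)$ **if and only if** $a$ satisfies Condition A. The criterion is the same with $\beta$ in place of $\alpha$. We claim no converse for (2.7), or for classes restricted by assumptions on joint densities.

**Remark 1.** For common mixing rates, Condition A becomes the following.

| Mixing rate | Further requirement on $h$ |
|---|---|
| $\sum j^2\alpha(j)<\infty$ | none |
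| $\alpha(j)\asymp j^{-3}$ | $nh^p/\log n\to\infty$ |
| $\alpha(j)\asymp j^{-b}$, $2<b<3$ | $n^{2(b-1)/(b+1)}h^p\to\infty$ |
| $\alpha(j)\asymp j^{-b}$, $0<b\le2$ | cannot be met |

The first line replaces the exponential absolute regularity of Takahata and Yoshihara and removes both of their logarithmic restrictions. Under A(i) the sum in A(ii) is $o(n^{1/2}h^{p/4})$, by dominated convergence. So A(i) alone suffices when $\liminf nh^{3p/2}>0$, which includes the optimal order $h\asymp n^{-1/(p+4)}$ for $p\le8$.

**Remark 2.** Without a hypothesis on the pairs $(X_0,X_j)$, the sequence $s_n$ need not converge, even for 1-dependent data (Lemma 7). This is why we normalize by $s_n$, whereas Takahata and Yoshihara use a limiting constant.

Theorems 1 and 2 are proved in Section 3 and Theorem 3 in Section 4. The lemmas are collected in the Appendix.

## 3. Proofs of Theorems 1 and 2.

Below, $n$ is large, and $c$ denotes constants that do not depend on $n$ or on the auxiliary parameters $\delta$ and $L$. Constants $c_L$ may depend on $L$.

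Let $H=L^2(R^p)$, and let $x\otimes y$ be the operator $u\mapsto\langle y,u\rangle x$. We write $\|\cdot\|_{op}$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The Hilbert–Schmidt inner product satisfies $|\langle G,G'\rangle|\le\|G\|_{op}\|G'\|_1$. For independent $U$ and $V$ we have $E\langle U,V\rangle^2=\langle E(U\otimes U),E(V\otimes V)\rangle$. Put

$$v=h^p,\quad d=n\sqrt v,\quad\phi(y)=v^{-1/2}K\Big(\frac{\cdot-y}h\Big),\quad\mu=E\phi(X_0),\quad\xi_i=\phi(X_i)-\mu.$$

The function $R$ is bounded and integrable, and it vanishes at infinity. Since $f$ is bounded,

$$\langle\phi(x),\phi(y)\rangle=R\Big(\frac{x-y}h\Big),\qquad|\langle\phi(x),\mu\rangle|\le cv,\qquad\|\mu\|^2\le cv.\tag{3.1}$$

Also $\langle\phi(y),u\rangle=v^{1/2}\int K(z)u(y+hz)dz$, so Young's inequality gives

$$\|\xi_i\|\le c,\qquad E\langle\xi_i,u\rangle^2\le cv\|u\|^2\quad(u\in H).\tag{3.2}$$

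Let $g_n$ be any uniformly bounded sequence of Borel functions, and put $z_i=g_n(X_i)-Eg_n(X_i)$ and $\gamma_n=\sum_{j=-\infty}^\infty Ez_0z_j$. For an interval $A$ of integers let

$$S(A)=\sum_{i\in A}\xi_i,\qquad Z(A)=\sum_{i\in A}z_i,\qquad C_{|A|}=E\{S(A)\otimes S(A)\}.$$

Write $S_n$ and $Z_n$ when $A=[1,n]$. As $f_n-Ef_n=S_n/d$,

$$d(J_n-EJ_n)=d^{-1}(\|S_n\|^2-E\|S_n\|^2),\qquad s_n=\|C_n\|_2/d.\tag{3.3}$$

We shall also need $\Gamma_j=E(\xi_0\otimes\xi_j)$, $\Gamma^{(L)}=\sum_{|j|<L}\Gamma_j$ and

$$\theta_L^2=\sum_{j\ge0}(j+1)\alpha(j\vee L),\qquad\Theta(w)=\sum_{j\ge0}\min(j+1,w)^2\alpha(j).$$

Here $\alpha(0)=1/4$, because $X_0$ has no atoms. By monotonicity of $\alpha$ and dominated convergence, A(i) implies

$$\alpha(j)=o(j^{-2}),\qquad\theta_L\to0\quad(L\to\infty),\qquad\Theta(n)=o(n).\tag{3.4}$$

For $\ell$ a power of two, the *$\ell$-blocks* are the nonempty sets $((k-1)\ell,k\ell]\cap[1,n]$. If $A$ is a union of consecutive $\ell$-blocks, let

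$$N_\ell(A)=\sum\langle S(B),S(B')\rangle,$$

summed over the ordered pairs of $\ell$-blocks in $A$ that are equal or adjacent. Fix $0<\delta<1$, let $r$ be the power of two in $(\delta n/2,\delta n]$, and put $N_r=N_r([1,n])$. The proof rests on three statements:

- (i) $N_r$ is close to $E\|S_n\|^2$ (Proposition 3.1);
- (ii) $\|S_n\|^2-N_r$ and $Z_n$ are nearly independent and normal (Proposition 3.2);
- (iii) $s_n$ behaves as asserted (Proposition 3.3).

**Proposition 3.1.** *Under Condition A,*

$$\limsup_{n\to\infty}E\min\{1,\ d^{-1}|N_r-E\|S_n\|^2|\}\le c\delta^{1/2}.$$

**Proof.** Let $m$ be the power of two in $[\sqrt d,2\sqrt d)$. Write $\Theta=\Theta(m)$ and $\varepsilon_n=\Theta/(nv)$. Then $\varepsilon_n\to0$ by A(ii) and $nv\to\infty$. In this proof $\ell$ and $\ell'$ are powers of two in $[m,n]$. Since $\alpha$ is nonincreasing,

$$\ell\sum_{j\ge1}\alpha(j\ell)\le2\sum_{j>m/2}\alpha(j)\le8\Theta/m^2\le8\varepsilon_n\sqrt v.\tag{3.5}$$

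We truncate at the levels $T_\ell=m^{2/3}\ell^{1/3}$. Because $m^4\ge n^2v$,

$$\ell/T_\ell^2\le(\ell/n)^{1/3}(nv)^{-1/3},\qquad T_\ell^4\ge d^2(\ell/m)^{4/3}.\tag{3.6}$$

If $A$ is a union of consecutive $2\ell$-blocks, then

$$N_{2\ell}(A)-N_\ell(A)=2\sum\langle S(B),S(B')\rangle.\tag{3.7}$$

This sum runs over certain pairs of $\ell$-blocks of $A$ in which $B$ precedes $B'$ and one or two $\ell$-blocks lie between them. There are at most $2|A|/\ell$ pairs. Let $Q_\ell(A)$ be the right side of (3.7) with each $S(B)$ replaced by $\hat S(B)=S(B)1\{\|S(B)\|\le T_\ell\}$.

First we bound the mean of $Q_\ell(A)$. Since $ES(B)=0$, Schwarz's and Markov's inequalities and Lemma 2 give

$$\|E\hat S(B)\|^2\le\|C_{|B|}\|_{op}\,P(\|S(B)\|>T_\ell)\le c\ell\sqrt v\cdot\ell/T_\ell^2.$$

Hence, by Lemma 1, (3.5) and (3.6),

$$|EQ_\ell(A)|\le c\frac{|A|}\ell\Big\{\alpha(\ell)T_\ell^2+\frac{\ell^2\sqrt v}{T_\ell^2}\Big\}\le c|A|\sqrt v\,\Big\{\varepsilon_n\Big(\frac m\ell\Big)^{4/3}+(nv)^{-1/3}\Big(\frac\ell n\Big)^{1/3}\Big\}.\tag{3.8}$$

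Next we bound its variance. Apply Lemma 1 to $\hat S(B)\otimes\hat S(B)$ and $\hat S(B')\otimes\hat S(B')$, and drop the truncation in the decoupled term. This gives

$$E\langle\hat S(B),\hat S(B')\rangle^2\le\langle C_{|B|},C_{|B'|}\rangle+c\alpha(\ell)T_\ell^4\le c\ell^2v+c\alpha(\ell)T_\ell^4.$$

If the first blocks of two terms of $Q_\ell(A)$ have numbers differing by $4+j$, where $j\ge1$, their covariance is at most $c\alpha(j\ell)T_\ell^4$ in absolute value. By (3.5),

$$\operatorname{Var}Q_\ell(A)\le c\frac{|A|}\ell\Big\{\ell^2v+T_\ell^4\sum_{j\ge1}\alpha(j\ell)\Big\}\le c|A|\{\ell v+(m/\ell)^{2/3}\Theta\}.\tag{3.9}$$

At the lowest scale, Lemma 3 with $w=2m$ gives $\operatorname{Var}N_m(A)\le c|A|(mv+\Theta)$. The products $\langle\xi_i,\xi_j\rangle$ omitted from $N_m(A)$ have $|i-j|>m$. So Lemma 1 and (3.5) give $|EN_m(A)-E\|S(A)\|^2|\le c|A|\varepsilon_n\sqrt v$.

For a union $A$ of consecutive $\ell$-blocks, define

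$$\hat N_\ell(A)=N_m(A)+\sum_{m\le\ell'<\ell}Q_{\ell'}(A).$$

We sum the geometric series arising from (3.8) and, by Minkowski's inequality, from the square roots of (3.9). The result is

$$|E\hat N_\ell(A)-E\|S(A)\|^2|\le c|A|\sqrt v\{\varepsilon_n+(nv)^{-1/3}\},\qquad\operatorname{Var}\hat N_\ell(A)\le c|A|(\ell v+\Theta).\tag{3.10}$$

These bounds also show that the truncation is rarely active. Let $\Omega_n$ be the event that $\|S(B)\|\le T_\ell$ for every $\ell$ and every $\ell$-block $B$. If $\Omega_n$ fails, take the smallest $\ell$ for which some $\ell$-block $B$ violates this inequality. No truncation is active below that scale, so

$$\hat N_\ell(B)=N_\ell(B)=\|S(B)\|^2>T_\ell^2.$$

On the other hand, $E\hat N_\ell(B)\le c\ell\le T_\ell^2/2$ for every $\ell$-block, by (3.10), Lemma 2 and (3.6). Chebyshev's inequality and (3.6) yield

$$P(\Omega_n^c)\le c\sum_\ell\frac{n(\ell v+\Theta)}{T_\ell^4}\le c\sum_\ell\Big(\frac\ell n+\varepsilon_n\Big)\Big(\frac m\ell\Big)^{4/3}\le c\Big(\frac mn+\varepsilon_n\Big)\to0.$$

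On $\Omega_n$ we have $N_r=\hat N_r([1,n])$. By (3.10), the latter has mean $E\|S_n\|^2+o(d)$ and variance at most $cd^2(\delta+\varepsilon_n)$. This proves the proposition.

**Proposition 3.2.** *Under A(i), for all real $t_1$ and $t_2$,*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Big|E\exp\Big\{\mathrm it_1\frac{\|S_n\|^2-N_r}d+\mathrm it_2\frac{Z_n}{\sqrt n}\Big\}-\exp\Big\{-t_1^2s_n^2-\frac{t_2^2\gamma_n}2\Big\}\Big|=0.$$

**Proof.** Fix $\delta$ and $L$; the symbol $o(1)$ refers to $n\to\infty$. Let $B_1,\dots,B_{k_n}$ be the $r$-blocks, so that $k_n\le3/\delta$. Put $A_k=B_1\cup\dots\cup B_{k-2}$, which is empty for $k\le2$. For an interval $B\subset B_k$ define

$$Y=Y(B)=\frac{2t_1}d\langle S(A_k),S(B)\rangle+\frac{t_2}{\sqrt n}Z(B).$$

The random exponent in the proposition is $\mathrm i\sum_kY(B_k)$.

Lemma 5 provides splittings $S=S'+S''$ and $Z=Z'+Z''$, depending on $L$, whose terms are functions of the observations in the interval concerned. Define $Y'$ like $Y$, using $S'(A_k)$, $S'(B)$ and $Z'(B)$, and let $Y''=Y-Y'$. A star means that $(X_i)_{i\in B_k}$ has been replaced by a copy independent of the whole sequence. The bilinear part of $Y''$ is $2t_1/d$ times

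$$\langle S''(A_k),S(B)\rangle+\langle S(A_k),S''(B)\rangle-\langle S''(A_k),S''(B)\rangle.$$

Since $rv\to\infty$, Lemmas 2 and 5 give

$$E(Y^*)^2\le c|B|/n,\qquad E(Y''^*)^2\le c\theta_L\delta,\qquad E(Y'^*)^4\le c_L\delta^2.\tag{3.11}$$

(i) *Decoupling of moments.* Let $\chi_1$ and $\chi_2$ be the indicators of

$$\|S'(A_k)\|+\|S''(A_k)\|\le n^{1/4}d^{1/2},\qquad\|S'(B)\|+\|S''(B)\|+|Z'(B)|+|Z''(B)|\le n^{1/4}d^{1/2},$$

and let $\chi=\chi_1\chi_2$. All these variables have second moments at most $cn=o(n^{1/2}d)$. Hence $P(\chi=0)\to0$ and $P(\chi^*=0)\to0$.

Let $W$ be any of $Y,Y',Y''$. Then $W=\langle U,V\rangle$ in $H\oplus H\oplus R^2$, where $V=(S'(B),S''(B),Z'(B),Z''(B))$ and $U$ is a function of $(X_i)_{i\in A_k}$. Moreover

$$\|\chi_1U\|\le cn^{1/4}d^{-1/2},\qquad\|\chi_2V\|\le n^{1/4}d^{1/2}.$$

Suppose that $U$ and a variable $\Phi$ with $|\Phi|\le1$ depend only on observations at least $q$ steps before $B$. Lemma 1, applied to $\Phi\chi_1U^{\otimes j}$ (real and imaginary parts) and $\chi_2V^{\otimes j}$, gives

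$$|E\Phi\chi W^j-E\Phi\chi^*(W^*)^j|\le cn^{j/2}\alpha(q)\qquad(1\le j\le4).\tag{3.12}$$

By (3.4), the right side is $o(1)$ when $j\le2$ and $q\ge\sqrt n$, and also when $j\le4$ and $q=r$. Taking $\Phi=1$ and $q=r$, we get from (3.11)

$$E\chi Y^2\le c|B|/n+o(1),\qquad E\chi(Y'')^2\le c\theta_L\delta+o(1),\qquad E\chi(Y')^4\le c_L\delta^2+o(1).\tag{3.13}$$

(ii) *One block.* Remove from $B_k$ its first $\lceil\sqrt n\rceil$ points, or all of them if it is shorter, and call the rest $B_k^\circ$. By (3.13), $Y(B_k\setminus B_k^\circ)\to0$ in probability. So it suffices to study

$$\Phi_k=\exp\Big\{\mathrm i\sum_{l\le k}Y(B_l^\circ)\Big\},\qquad\Phi_0=1.$$

From now on $B=B_k^\circ$. For $y=y'+y''$ we have

$$|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le\min(y^2,|y|^3)\le8|y'|^3+4(y'')^2.$$

Use this with $y=\chi Y$ and (3.13), and then use (3.12) with $\Phi=\Phi_{k-1}$ and $j=1,2$. We obtain

$$\big|E\Phi_k-E\Phi_{k-1}\{1+\mathrm i\chi^*Y^*-\tfrac12\chi^*(Y^*)^2\}\big|\le c_L\delta^{3/2}+c\theta_L\delta+o(1).\tag{3.14}$$

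The factors $\chi^*$ may be deleted here. Indeed, (3.11) gives $E(1-\chi^*)|Y^*|=o(1)$ and

$$E(1-\chi^*)(Y^*)^2\le2\{P(\chi^*=0)E(Y'^*)^4\}^{1/2}+2E(Y''^*)^2\le c\theta_L\delta+o(1).$$

Given the original sequence, $Y^*$ has mean zero and second moment

$$\frac{4t_1^2}{d^2}\langle C_{|B|}S(A_k),S(A_k)\rangle+\frac{4t_1t_2}{d\sqrt n}\langle S(A_k),e\rangle+\frac{t_2^2}nEZ(B)^2,\qquad e=E\{Z(B)S(B)\}.$$

By Lemma 4, the first term differs from its mean by $o(1)$ in $L^1$. The second tends to zero in $L^2$, since Lemma 2 gives

$$E\langle S(A_k),e\rangle^2\le\|C_{|A_k|}\|_{op}\|C_{|B|}\|_{op}EZ(B)^2=o(d^2n).$$

Put $u_k=E(Y^*)^2\le c\delta$. As $|1-u_k/2-e^{-u_k/2}|\le c\delta^2$, (3.14) becomes

$$|E\Phi_k-e^{-u_k/2}E\Phi_{k-1}|\le c_L\delta^{3/2}+c\theta_L\delta+o(1).\tag{3.15}$$

(iii) *Summation.* By Lemma 2,

$$u_k=4t_1^2s_n^2|A_k||B_k|/n^2+t_2^2\gamma_n|B_k|/n+o(1).$$

Also $\sum_k|A_k||B_k|=n^2/2+O(\delta n^2)$. Iterating (3.15), we find that the upper limit in the proposition is at most $c_L\delta^{1/2}+c\theta_L$. Let $\delta\to0$ and then $L\to\infty$.

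**Proposition 3.3.** *Under A(i), (2.4) holds. If the conditional laws in Theorem 1 have no atoms, then $s_n\to\sigma_2$.*

**Proof.** By Lemma 2, $s_n\le c$ and

$$\big|s_n-v^{-1/2}\|\Gamma^{(L)}\|_2\big|\le c(\theta_L+L^2/n).\tag{3.16}$$

Let $M_j=E\{\phi(X_0)\otimes\phi(X_j)\}$. Then $\|M_j-\Gamma_j\|_2=\|\mu\|^2\le cv$, while $\|\Gamma_j\|_2\le c\sqrt v$. By (3.1),

$$v^{-1}\langle M_j,M_0\rangle=E\int R(z)R\Big(z+\frac{X_j-X_0}h\Big)f(X_0-hz)\,dz.$$

Replacing $f(X_0-hz)$ by $f(X_0)$ changes this by at most $c\iint|R(z)||f(x-hz)-f(x)|\,dx\,dz$, which tends to zero. Further, $\int R(z)R(z+y)dz\to0$ as $|y|\to\infty$. Therefore

$$v^{-1}\langle\Gamma_j,\Gamma_0\rangle\to E[f(X_0)1\{X_j=X_0\}]\int R^2\ \ge0,\qquad v^{-1}\|\Gamma_0\|_2^2\to\sigma_2^2.\tag{3.17}$$

Thus $\liminf v^{-1}\langle\Gamma^{(L)},\Gamma_0\rangle\ge\sigma_2^2$, and Schwarz's inequality gives $\liminf v^{-1/2}\|\Gamma^{(L)}\|_2\ge\sigma_2$. With (3.16) this proves (2.4).

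Now fix $j\ge1$. Let $P_x$ be the law of $X_j$ given $X_0=x$, and put $G(x)=f(x)\int\phi\,dP_x$. Then

$$\|M_j\|_2^2=\iint R\Big(\frac{x-x'}h\Big)\langle G(x),G(x')\rangle\,dx\,dx'\le cv\int\|G(x)\|^2dx,$$

$$\int\|G(x)\|^2dx=\int f(x)^2\iint R\Big(\frac{y-y'}h\Big)P_x(dy)P_x(dy')\,dx.$$

If the $P_x$ have no atoms, the last integral tends to zero by dominated convergence. Since $\Gamma_{-j}$ is the adjoint of $\Gamma_j$, we get $\|\Gamma^{(L)}-\Gamma_0\|_2=o(\sqrt v)$ for every $L$. Then (3.16) and (3.17) give $s_n\to\sigma_2$.

**Completion of the proofs.** Propositions 3.1 and 3.2 and (3.3) show that

$$E\exp\{\mathrm it_1d(J_n-EJ_n)+\mathrm it_2n^{-1/2}Z_n\}-\exp\{-t_1^2s_n^2-t_2^2\gamma_n/2\}\to0.\tag{3.18}$$

The sequences $s_n$ and $\gamma_n$ are bounded. Along any subsequence on which both converge, $d(J_n-EJ_n)$ and $n^{-1/2}Z_n$ therefore converge jointly to independent normal variables. Together with Proposition 3.3, this proves Theorem 1.

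For Theorem 2 take $g_n(y)=h^{-2}\int K(z)(Ef_n-f)(y+hz)\,dz$. Expanding the square in $I_n$ gives

$$I_n-EI_n=J_n-EJ_n+2h^2n^{-1}Z_n.\tag{3.19}$$

By Taylor's formula and Condition B, the $g_n$ are uniformly bounded and converge pointwise to $\tau\Delta f$. Since $|Ez_0z_j|\le c\alpha(|j|)$, dominated convergence gives $\gamma_n\to\tau^2\sigma_1^2$. The ratio of the two scales in (3.19) is $d\cdot h^2n^{-1/2}=(nh^{p+4})^{1/2}$. Hence (2.6) and (2.7) follow from (3.18), by passing to subsequences on which $s_n$ and, in the first case, $nh^{p+4}$ converge.

## 4. Proof of Theorem 3.

Sequences that stay constant for long periods are a classical source of counterexamples under mixing; see Doukhan, Massart and Rio (1994). We generate the periods from overlapping random intervals, which gives a bound on $\beta(j)$ for an arbitrary rate $a$.

Let $(\eta_k,U_k)$, $-\infty<k<\infty$, be i.i.d. The law of $U_k\in R^p$ is specified later, and

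$$P(\eta_k=q)=p_q=\frac{a(q-1)-a(q)}{2q}\quad(q\ge2),\qquad P(\eta_k=1)=p_1=1-\sum_{q\ge2}p_q>0.$$

Write $\eta=\eta_0$. Since $a(j)=2E[\eta1\{\eta>j\}]$ for $j\ge1$,

$$\sum_{j\ge1}ja(j)=E\eta^2(\eta-1),\qquad\sum_{j\ge1}\min(j^2,d)a(j)\le2E[\eta^2\min(\eta^2,d)].\tag{4.1}$$

Put $\omega_k=\sup_{l<k}(l+\eta_l-k)\ge0$. This variable is independent of $\eta_k$, and

$$P(\omega_k\ge j)\le\sum_{l\ge1}P(\eta\ge l+j)\le a(j)/2\quad(j\ge1).\tag{4.2}$$

In particular $P(\omega_k=0)\ge1/2$. Define

$$\rho(i)=\min\{k\le i:k+\eta_k>i\},\qquad X_i=U_{\rho(i)}.$$

The minimum exists almost surely because $E\eta<\infty$, and $\{X_i\}$ is strictly stationary. On $\{\omega_1<j\}$ the sequence $(X_i)_{i\ge j}$ coincides with the one constructed from the indices $k\ge1$ alone, which is independent of $(X_i)_{i\le0}$. Hence

$$\beta(j)\le2P(\omega_1\ge j)\le a(j).$$

The set $\{i:\rho(i)=k\}$ is the interval $[k+\omega_k,k+\eta_k)$, of length $\lambda_k=(\eta_k-\omega_k)_+$. Let $w_k$ be the number of its points in $[1,n]$. Then $f_n=d^{-1}\sum_kw_k\phi(U_k)$. Let $\mathcal G$ be the $\sigma$-algebra generated by all the $\eta_k$.

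**Proof of (a).** Let $\pi_q=P(\eta_{\rho(0)}=q)$. Then $p_q/2\le\pi_q\le qp_q$, and we consider only those $q$ with $p_q>0$. Since $\pi_1>0$, there are $c_0>0$ and a Borel partition $\{E_q\}$ of $R^p$ such that $\int_{E_q}f=\pi_q$ for all $q$, and $f\ge c_0$ on $E_q$ for $q\ge2$. Given $\eta_k=q$, let $U_k$ have the density $f^{(q)}=f1_{E_q}/\pi_q$. Then $X_0$ has density $f$, and

$$\int(f^{(q)})^2\ge c_0/(qp_q)\qquad(q\ge2).\tag{4.3}$$

We use the symmetrization of quadratic forms found, for example, in Götze (1979). Fix an integer $M$. Let $G_1$ and $G_2$ be the sets of $k$ with $\omega_k=0$ and $\eta_k\le M$ that lie in $[1,n/2]$ and in $(n/2,n-M]$, respectively. For these $k$ we have $w_k=\eta_k$.

Let $Y$ be $d(J_n-c_n)$ or $d(I_n-c_n)$. Form $Y_1$, $Y_2$ and $Y_{12}$ by replacing $U_k$, for $k$ in $G_1$, $G_2$ and $G_1\cup G_2$ respectively, with copies $U_k'$ that are conditionally independent given $\mathcal G$. The four variables have the same law, and

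$$D=Y-Y_1-Y_2+Y_{12}=\frac2d\sum_{l\in G_1}\sum_{k\in G_2}\langle y_l,y_k\rangle,\qquad y_k=\eta_k\{\phi(U_k)-\phi(U_k')\}.$$

Given $\mathcal G$, these $y_k$ are independent and centered, and they satisfy (3.2) with a constant depending on $M$. By Lemma 6, $D$ is conditionally asymptotically normal with the bounded variance $E(D^2|\mathcal G)$.

By the ergodic theorem, almost surely for large $n$, each of $G_1$ and $G_2$ contains at least $np_q/5$ indices with $\eta_k=q$, for every $q\le M$. For two such indices, the second relation in (3.17), applied to $f^{(q)}$, gives

$$E(\langle y_l,y_k\rangle^2|\mathcal G)\sim4q^4v\int R^2\int(f^{(q)})^2.$$

With (4.3), we obtain almost surely

$$\liminf_nE(D^2|\mathcal G)\ge c_1\sum_{q=2}^Mq^3p_q,$$

where $c_1>0$ does not depend on $M$. By (4.1) the right side tends to infinity with $M$. Since $P(|D|>4x)\le4P(|Y|>x)$, it follows that $\liminf_nP(|Y|>x)\ge1/4$ for every $x$. This proves (a).

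**Proof of (b) and (c).** Let $U_k$ have density $f$ and be independent of $\eta_k$. By (4.1) and (4.2), $E\eta^3<\infty$ and $E\omega_0^2<\infty$. Put

$$V_n=\sum_kw_k^2,\qquad\kappa=E\lambda_0^2,\qquad\Xi_n=d^{-1}\sum_{k=1}^n(\eta_k^2-E\eta^2).$$

We have $\sum_{k\le0}w_k\le\omega_1$. For $1\le k\le n$ we have $w_k=\lambda_k$ unless $\eta_k>n+1-k$. Hence

$$E\Big|V_n-\sum_{k=1}^n\lambda_k^2\Big|\le E\omega_1^2+E\eta^3,\tag{4.4}$$

and $V_n/n\to\kappa$ in $L^1$ by the ergodic theorem.

Let $e_k=\eta_k^2-\lambda_k^2$. Then $0\le e_k\le\min(\eta_k^2,2\eta_k\omega_k)$, so $Ee_0^2<\infty$. For $k\ge1$, computing $e_k$ from $\eta_1,\dots,\eta_k$ alone gives a variable that is independent of $e_0$ and differs from $e_k$ by at most $\eta_k^21\{\omega_1\ge k\}$. Therefore

$$\sum_{k\ge1}|\operatorname{Cov}(e_0,e_k)|\le E\eta^2\cdot E[|e_0-Ee_0|\,\omega_1]<\infty.$$

So $\operatorname{Var}\sum_{k=1}^ne_k=O(n)=o(d^2)$, and (4.4) gives $d^{-1}(V_n-EV_n)=\Xi_n+o_P(1)$.

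Now write $S_n=\sum_kw_ky_k$, where $y_k=\phi(U_k)-\mu$. By (3.1), $\|y_k\|^2=R(0)+O(v)$ uniformly. Consequently

$$d(J_n-EJ_n)=W_n+R(0)\Xi_n+o_P(1),\qquad W_n=d^{-1}\sum_{k\ne l}w_kw_l\langle y_k,y_l\rangle.\tag{4.5}$$

Moreover $C_n=(EV_n)\Gamma_0$ and $EZ_n^2=(EV_n)Ez_0^2$. Thus $s_n\to\kappa\sigma_2$ and $\gamma_n-\kappa Ez_0^2\to0$.

To apply Lemma 6, let $\bar w_k=w_k1\{1\le k\le n-M,\ \eta_k\le M\}$ and $\bar V_n=\sum\bar w_k^2$. Almost surely $\bar V_n/n\to\kappa_M=E[\lambda_0^21\{\eta_0\le M\}]$, and $\kappa_M\uparrow\kappa$. Replacing $w_k$ by $\bar w_k$ changes $t_1W_n+t_2n^{-1/2}Z_n$ by a variable whose conditional second moment is at most

$$c(V_n^2-\bar V_n^2)/n^2+c(V_n-\bar V_n)/n.$$

After the replacement Lemma 6 applies given $\mathcal G$, with variance $2t_1^2\kappa_M^2\sigma_2^2+t_2^2\kappa_MEz_0^2+o(1)$. Let $n\to\infty$ and then $M\to\infty$. Since $\Xi_n$ is $\mathcal G$-measurable, (4.5) yields

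$$E\exp\{\mathrm it_1d(J_n-EJ_n)+\mathrm it_2n^{-1/2}Z_n\}=e^{-t_1^2s_n^2-t_2^2\gamma_n/2}\,Ee^{\mathrm it_1R(0)\Xi_n}+o(1).\tag{4.6}$$

Hence (2.5) forces $\Xi_n\to0$ in probability. So does (2.6): take $t_2=t_1$ in (4.6), and multiply the $g_n$ of (3.19) by the bounded factor $2(nh^{p+4})^{1/2}$.

We now use the criterion for the law of large numbers (Gnedenko and Kolmogorov (1954)). If $x_{n1},\dots,x_{nn}$ are i.i.d., $x_{n1}\to0$ in probability and $\sum_kx_{nk}-b_n\to0$ in probability, then

$$n\operatorname{Var}(x_{n1}1\{|x_{n1}|\le1\})\to0,\qquad nE[x_{n1}1\{|x_{n1}|\le1\}]-b_n\to0.$$

Take $x_{nk}=\eta_k^2/d$ and $b_n=nE\eta^2/d$. As $n/d^2=1/(nv)\to0$, the convergence $\Xi_n\to0$ implies

$$nd^{-2}E[\eta^41\{\eta^2\le d\}]\to0,\qquad nd^{-1}E[\eta^21\{\eta^2>d\}]\to0.$$

By (4.1), $a$ would then satisfy A(ii). This proves (b).

In case (c), $P(\eta^2>x)\sim cx^{-(b+1)/2}$ with $1<(b+1)/2<2$. By the classical stable limit theorem, $n^{-2/(b+1)}d\,\Xi_n$ converges to a nondegenerate stable law of index $(b+1)/2$. The sequence $W_n$ is tight, because $E(W_n^2|\mathcal G)\le c(V_n/n)^2$. Multiplying (4.5) by $n^{-2/(b+1)}d$, which tends to zero, proves (c).

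## Appendix

We keep the notation of Section 3. Lemmas 2–5 assume A(i).

**Lemma 1.** (Dehling and Philipp (1982).) *Let $U$ and $V$ take values in a separable real Hilbert space, with $\|U\|\le c_1$ and $\|V\|\le c_2$. Let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$. Then, with an absolute constant $c$,*

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le c\,c_1c_2\alpha,\qquad\|E(U\otimes V)-EU\otimes EV\|_1\le c\,c_1c_2\alpha.$$

The first inequality is the cited result. The second follows on replacing $U$ by $TU$ and taking the supremum over $\|T\|_{op}\le1$.

**Lemma 2.** *We have $0\le\gamma_n\le c$, $|EZ(A)^2-|A|\gamma_n|\le c$, and*

$$\|\Gamma_j\|_{op}\le cv,\qquad\|\Gamma_j\|_1\le c\alpha(|j|),\tag{A.1}$$

$$\operatorname{tr}C_\ell\le c\ell,\qquad\|C_\ell\|_2\le c\ell\sqrt v,\qquad\|C_\ell-\ell\Gamma^{(L)}\|_2\le c\sqrt v(\ell\theta_L+L^2).\tag{A.2}$$

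*Uniformly in $\ell\le n$,*

$$\|C_\ell\|_{op}=o(d),\qquad\|C_\ell-(\ell/n)C_n\|_2=o(d).\tag{A.3}$$

**Proof.** The scalar assertions follow from $|Ez_0z_j|\le c\alpha(|j|)$ and A(i). The bounds (A.1) follow from (3.2), Schwarz's inequality and Lemma 1.

Suppose that operators $G_j$ satisfy $\|G_j\|_{op}\le cv$ and $\|G_j\|_1\le c\alpha(|j|\vee L)$ for some $L\ge0$. In $\langle G_j,G_{j'}\rangle$ we put the trace norm on the factor whose index is larger in absolute value. This gives

$$\Big\|\sum_jG_j\Big\|_2^2\le cv\sum_{j,j'}\alpha(|j|\vee|j'|\vee L)\le cv\theta_L^2.\tag{A.4}$$

Now $C_\ell=\sum_j(\ell-|j|)_+\Gamma_j$, and so

$$C_\ell-\ell\Gamma^{(L)}=\sum_{|j|\ge L}(\ell-|j|)_+\Gamma_j-\sum_{|j|<L}\min(\ell,|j|)\Gamma_j.$$

Thus (A.2) follows from (A.1) and (A.4). Since $\|\ell\Gamma^{(L)}\|_{op}\le cLd\sqrt v$, (A.3) follows from (A.2) by letting $n\to\infty$ and then $L\to\infty$.

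**Lemma 3.** *Let $A$ be an interval, $w\ge1$, $\Lambda\subset\{(i,j)\in A^2:|i-j|\le w\}$ and $\|T\|_{op}\le1$. Then*

$$\operatorname{Var}\sum_{(i,j)\in\Lambda}\langle\xi_i,T\xi_j\rangle\le c|A|\{wv+\Theta(w)\}.$$

**Proof.** We use the familiar largest-gap argument (cf. Yoshihara (1976)). For $(i,j),(i',j')\in\Lambda$ put $F=\langle\xi_i,T\xi_j\rangle\langle\xi_{i'},T\xi_{j'}\rangle$. For each of the three partitions $\pi$ of the four arguments into pairs, let $E_\pi F$ be the expectation computed with the two pairs made independent. Let $\kappa=EF-\sum_\pi E_\pi F$. The covariance of the two factors of $F$ is

$$\kappa+\langle E(\xi_i\otimes\xi_{i'}),E(T\xi_j\otimes T\xi_{j'})\rangle+\langle E(\xi_i\otimes T\xi_{j'}),E(T\xi_j\otimes\xi_{i'})\rangle.$$

By (A.1), the last two terms are bounded by $cv\alpha(|i-i'|\vee|j-j'|)$ and $cv\alpha(|i-j'|\vee|j-i'|)$. Their sum over $(i',j')$ is at most $cv$. As $|\Lambda|\le3|A|w$, they contribute at most $c|A|wv$.

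Arrange the four indices in increasing order, and let $g$ be the largest gap between neighbours. We claim that $|\kappa|\le c\alpha(g)$. This is trivial for $g=0$. Otherwise split the arguments at such a gap. For every split, $F$ is the inner product, in $R$, $H$ or $H\otimes H$, of bounded functions of the two groups. By Lemma 1, making the groups independent changes $EF$ by at most $c\alpha(g)$. The new value is zero if one group has a single member, and it is the corresponding $E_\pi F$ if both have two.

Each remaining partition contains a pair that straddles the gap. When the other pair is fixed, $F$ is a bounded bilinear form in this pair, so $|E_\pi F|\le c\alpha(g)$ by Lemma 1. The claim follows.

At most $c|A|(g+1)^2$ quadruples have largest gap $g$. If $g>w$, this gap separates $\{i,j\}$ from $\{i',j'\}$, and there are at most $c|A|w^2$ quadruples. Hence $\sum|\kappa|\le c|A|\Theta(w)$.

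**Lemma 4.** *Uniformly over $\ell\le n$ and intervals $A\subset[1,n]$,*

$$E|\langle C_\ell S(A),S(A)\rangle-\langle C_\ell,C_{|A|}\rangle|=o(d^2).$$

**Proof.** The operator $G=C_\ell-\ell\Gamma^{(L)}$ is self-adjoint. By (A.2),

$$E|\langle GS(A),S(A)\rangle|\le\langle|G|,C_{|A|}\rangle\le cd^2(\theta_L+L^2/n).$$

By (A.1) and Lemma 3 with $w=n$,

$$\operatorname{Var}\langle\ell\Gamma^{(L)}S(A),S(A)\rangle\le c(nLv)^2n\{nv+\Theta(n)\}=cL^2d^4\{v+\Theta(n)/n\}.$$

Let $n\to\infty$ and then $L\to\infty$, using (3.4).

For an interval $A$ and $L\ge1$, let $\mathcal F_j=\sigma(X_i:i\in A,\ i\le j)$, and define

$$\zeta_i=E(\xi_i|\mathcal F_{i-L}),\qquad S''(A)=\sum_{i\in A}\zeta_i,\qquad S'(A)=S(A)-S''(A).$$

Define $Z''(A)$ and $Z'(A)$ in the same way from the $z_i$. All four are functions of $(X_i)_{i\in A}$.

**Lemma 5.** *For intervals $A$ and $B$, with $S'^*(B)$ computed from an independent copy of the sequence,*

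$$E\|S''(A)\|^2+EZ''(A)^2\le c|A|\theta_L,\qquad\|E\{S''(A)\otimes S''(A)\}\|_2\le c|A|\sqrt v\,\theta_L,\tag{A.5}$$

$$EZ'(A)^4\le c_L|A|^2,\qquad E\langle S'(A),S'^*(B)\rangle^4\le c_L(|A|^2v+|A|)(|B|^2v+|B|).\tag{A.6}$$

**Proof.** The $\zeta_i$ satisfy (3.2), by Jensen's inequality. For $i\le j$ we have $E(\zeta_i\otimes\zeta_j)=E(\zeta_i\otimes\xi_j)$. This operator has operator norm at most $cv$ and, by Lemma 1, trace norm at most $c\alpha(j-i+L)$. Summing the traces gives the first bound in (A.5), since $\theta_L^2\le c\theta_L$; the scalar case is the same. The second bound is (A.4) with $G_j=|A|^{-1}\sum_iE(\zeta_i\otimes\zeta_{i+j})$, summed over the $i$ with $i,i+j\in A$.

Next we show that, for any bounded linear map $T$ from $H$ into a Hilbert space,

$$E\|TS'(A)\|^4\le c_LE\Big(\sum_{i\in A}x_i\Big)^2,\qquad x_i=\|T\xi_i\|^2.\tag{A.7}$$

Write $S'(A)=\sum_{l=0}^{L-1}\sum_{i\in A}D_{il}$, where $D_{il}=E(\xi_i|\mathcal F_{i-l})-E(\xi_i|\mathcal F_{i-l-1})$. For fixed $l$ these are martingale differences. Burkholder's (1988) inequality in Hilbert space gives

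$$E\Big\|\sum_iTD_{il}\Big\|^4\le81\,E\Big(\sum_i\|TD_{il}\|^2\Big)^2.$$

With $x_{il}=E(x_i|\mathcal F_{i-l})$ we have $\|TD_{il}\|^2\le2x_{il}+2x_{i,l+1}$. Also

$$E\Big(\sum_ix_{il}\Big)^2\le2\sum_{i\le j}Ex_{il}x_{jl}=2\sum_{i\le j}Ex_{il}x_j\le2E\Big(\sum_ix_{il}\sum_jx_j\Big).$$

By Schwarz's inequality, $E(\sum_ix_{il})^2\le4E(\sum_ix_i)^2$. This proves (A.7), and the same argument for the bounded scalars $z_i$ proves the first bound in (A.6).

Finally let $G_A=\sum_{i\in A}\xi_i\otimes\xi_i$. Apply (A.7) conditionally twice, first with $Tu=\langle u,S'^*(B)\rangle$ and then, for the copy, with $Tu=(\langle\xi_i,u\rangle)_{i\in A}$. We get

$$E\langle S'(A),S'^*(B)\rangle^4\le c_LE\langle G_A,G_B^*\rangle^2\le c_LE\|G_A\|_2^2\,E\|G_B\|_2^2,$$

where $G_B^*$ is computed from the copy. By Lemma 1,

$$E\|G_A\|_2^2\le\sum_{i,j\in A}\{\|\Gamma_0\|_2^2+c\alpha(|i-j|)\}\le c(|A|^2v+|A|).$$

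This completes the proof.

The next lemma is a variant of Hall's (1984) martingale argument for independent variables.

**Lemma 6.** *For each $n$, let $(y_k,x_k)$, $1\le k\le n$, be independent centered elements of $H\times R$ such that the $y_k$ satisfy (3.2) and $|x_k|\le c$. Let $P_k$ be the sum of the $y_l$ over a nonrandom subset of $[1,k-1]$, and let $t$ be real. Put*

$$Y_k=td^{-1}\langle P_k,y_k\rangle+n^{-1/2}x_k,\qquad W=\sum_kY_k.$$

*Then $EW^2\le c$, and $Ee^{\mathrm iuW}-\exp(-u^2EW^2/2)\to0$ for every real $u$.*

**Proof.** The $Y_k$ are martingale differences. Conditioning on $y_k$ gives $E\langle P_k,y_k\rangle^4\le c(n^2v^2+nv)$. So $EY_k^4\le cn^{-2}$, which gives both $EW^2\le c$ and Lyapunov's condition.

With $G_k=E(y_k\otimes y_k)$, the conditional variance of $Y_k$ given the past is

$$t^2d^{-2}\langle G_kP_k,P_k\rangle+2td^{-1}n^{-1/2}\langle P_k,E(x_ky_k)\rangle+n^{-1}Ex_k^2.$$

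We have $\|G_k\|_{op}\le cv$ and $\|E(x_ky_k)\|^2\le cv$. By independence,

$$\operatorname{Var}\langle G_kP_k,P_k\rangle\le c(nv^2+n^2v^3),\qquad\operatorname{Var}\langle P_k,E(x_ky_k)\rangle\le cnv^2.$$

Each conditional variance therefore has variance $o(n^{-2})$, uniformly in $k$. So their sum differs from $EW^2$ by $o(1)$ in $L^2$. A martingale array that satisfies Lyapunov's condition, and whose summed conditional variances converge in probability to a constant, is asymptotically normal with that variance (Hall and Heyde (1980), Corollary 3.1). Apply this along subsequences on which $EW^2$ converges.

**Lemma 7.** *Let $p=1$, $K=1_{[-1/2,1/2]}$ and $h=2^{-\lfloor(\log_2n)/5\rfloor}$. There is a strictly stationary 1-dependent sequence with uniform marginal law for which $s_n$ does not converge.*

**Proof.** Let $\Psi$ be the map of $[0,1]$ that reverses the order of the binary digits in positions $4^k+1,\dots,4^{k+1}$, for every $k\ge0$. It preserves Lebesgue measure. Let the $U_i$ be i.i.d. uniform, and let $X_i$ be $U_i$ or $\Psi(U_{i-1})$ according to independent fair coin tosses.

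Put $G=E\{\phi(U_0)\otimes\phi(\Psi U_0)\}$. Then $\Gamma_1=(G-\mu\otimes\mu)/4$, and $\Gamma_j=0$ for $|j|\ge2$. With $M_0$ as in Proposition 3.3,

$$s_n^2=h^{-1}\|M_0+(G+G^{\top})/4\|_2^2+o(1),\qquad\|G\|_2^2=E\Big[R\Big(\frac{U_0-U_1}h\Big)R\Big(\frac{\Psi U_0-\Psi U_1}h\Big)\Big].$$

Here $R(z)=(1-|z|)_+$, and the operators $M_0$, $G$ and $G^\top$ have nonnegative kernels. Let $N=4^k\to\infty$.

If $h=2^{1-N}$, agreement of the first $N$ digits of $U_0$ and $U_1$ makes both factors at least $1/2$. Hence $\|G\|_2^2\ge h/8$, and $s_n^2\ge\sigma_2^2+1/128+o(1)$.

If $h=2^{-2N}$, fix $U_0$. For both factors to be nonzero there are at most three choices of the first $2N$ digits of $U_1$, and at most three choices of its digits in positions $3N+1,\dots,4N$. Hence $\|G\|_2^2\le9h2^{-N}$, and $s_n\to\sigma_2$ along these $n$. Both cases occur infinitely often, so the lemma is proved.
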